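# Symmetry and Fast Rates for Learning Green's Functions in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized least squares estimator of a Green's function in a reproducing kernel Hilbert space (RKHS). Its known oracle inequality has remainder $n^{-r/(r+1)}\log(1/\delta)$, where $r$ describes the joint spectrum of the kernel and the inputs. For every kernel we replace $r$ by $p=\max(r,s+a)$, where $s,a\ge1$ are the decay exponents of the kernel and the input covariance. When the RKHS consists of symmetric functions, as is natural for self-adjoint equations, the same estimator attains $n^{-p/(p+1-\alpha)}+\log(1/\delta)/n$, where $\alpha\in[0,1]$ measures the smoothness of the residual. At $\alpha=1$ the rate is parametric, however rough the kernel. For symmetric spaces, a vanishing Gaussian perturbation of the training inputs further raises $p$ to $\max(2r,2s+a)$. We prove that all three rates are minimax optimal under their assumptions.

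**Keywords:** Green's functions, self-adjoint operators, oracle inequalities, functional linear regression, minimax rates

## 1 Introduction

When the equation governing a system is unknown or costly to solve, its solution map can be fitted to pairs of forcings and responses. For many linear partial differential equations (PDEs) this map is an integral operator
$$u(y)=\int_{D_{\mathcal X}}G(x,y)f(x)\,dx,$$
and the task is to estimate the Green's function $G$. Stepaniants (2023) does so by penalized least squares in an RKHS $\mathcal G$. His oracle inequality (Section 4.4 of that paper) compares the risk of the estimator with that of the best element of $\mathcal G$. With probability $1-\delta$,
$$R(\widehat G_{n,\lambda})-R(G_{\mathcal G})\lesssim n^{-\frac r{r+1}}\log(1/\delta).\tag{1}$$
Here $\gamma_k\lesssim k^{-r}$ are the eigenvalues of the prediction norm relative to the RKHS norm. The true solution map may be nonlinear. He also constructs RKHSs of symmetric functions and observes numerically that they resist noise better. The bound (1) does not explain this, since symmetrization typically leaves $r$ unchanged.

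Rates of the form (1) originate in functional regression with scalar outputs, where the decay exponents of an aligned kernel and covariance add (Yuan and Cai, 2010; Cai and Yuan, 2012). For functional outputs, Sun et al. (2018) and Dette and Tang (2024) obtain rates governed by the joint spectrum, and Zhang et al. (2025) do so for general operators that depend linearly on a kernel. Crambes and Mas (2013) and Lian (2015) regularize only the input variable and recover the scalar rates. Lian's lower bound uses noise of rank one, so smooth noise does not help in that setting.

Other works impose more structure on the operator. De Hoop et al. (2023) treat self-adjoint operators with a known eigenbasis. Chen and Sanz-Alonso (2026a,b) treat pseudo-differential and Sobolev classes in operator norm, with rates that depend on the regularity of the noise. For noiseless data, Boullé et al. (2024) study the role of the adjoint. Amsel et al. (2025) show that about $\sqrt q$ adaptive products with a matrix and its transpose suffice to approximate it from a $q$-dimensional family.

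We keep the estimator of Stepaniants (2023), allow misspecification, and assume no alignment between the kernel and the inputs. Our results are as follows.

1. Under the hypotheses of (1), the exponent $r$ can be replaced by $p=\max(r,s+a)$, and $\log(1/\delta)$ enters additively. For a general Mercer kernel the guaranteed rate improves from $n^{-1/2}$ to $n^{-2/3}$.
2. For symmetric spaces the rate is $n^{-p/(p+1-\alpha)}$ when the residual has smoothness $\alpha$. At $\alpha=1$, which corresponds to $d/2$ derivatives in dimension $d$, it is $1/n$ for every kernel.
3. For symmetric spaces, adding a small Gaussian function to each training input gives $p=\max(2r,2s+a)$. Even at $\alpha=0$, this turns (1) into $n^{-2r/(2r+1)}$. It is a nonadaptive, statistical counterpart of the square root found by Amsel et al. (2025).
4. No estimator improves any of these rates under the same assumptions.

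Section 2 sets up the model, Section 3 gives the error bounds, and Section 4 applies them. The appendices contain the technical proofs.

### 1.1 Motivating Example

The following heuristic shows why symmetry matters. Let the inputs have variances $\mu_1\ge\mu_2\ge\dots$ in a basis $(\phi_i)$, and let the noise have variance $\sigma_j^2$ along $\phi_j$. Regressing output coordinate $j$ on input coordinate $i$ measures the entry $G_{ij}$ with variance about $\sigma_j^2/(n\mu_i)$. This costs $\sigma_j^2/n$ in prediction error. The sum over $i$ diverges however fast $\sigma_j$ decays, so one must truncate and accept a bias.

If $G_{ij}=G_{ji}$, only the measurements with $i\le j$ are needed. Each costs $(\mu_i+\mu_j)\sigma_j^2/(n\mu_i)\le2\sigma_j^2/n$, for a total of at most $\frac2n\sum_jj\sigma_j^2$. We will prove that least squares realizes this gain in any symmetric RKHS, without knowing the basis.

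### 1.2 Definitions and Notation

Let $\mathcal X=L^2(D_{\mathcal X})$ and $\mathcal Y=L^2(D_{\mathcal Y})$. We identify $G\in L^2(D_{\mathcal X}\times D_{\mathcal Y})$ with the Hilbert–Schmidt operator $Gf=\int G(x,\cdot)f(x)\,dx$. The operator $y\otimes u$ sends $f$ to $\langle u,f\rangle y$.

For a covariance operator $S$, put $\langle G,H\rangle_S=\operatorname{tr}(GSH^*)$, with seminorm $\|G\|_S$. For an orthogonal projection $P$, put $P^\perp=I-P$. The Orlicz norms $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ of a random function are those of its Hilbert norm. The constants $c,C>0$ may change from line to line.

## 2 Model and Estimator

Let $\mathcal G$ be a separable Hilbert space of square integrable functions on $D_{\mathcal X}\times D_{\mathcal Y}$. Write $J(G)=\|G\|_{\mathcal G}^2$, and suppose that $\|G\|_{\rm HS}^2\le\rho_1J(G)$ for some $\rho_1<\infty$. The RKHS of any Mercer kernel on a compact domain qualifies. We call $\mathcal G$ *symmetric* if $\mathcal X=\mathcal Y$ and $G=G^*$ for all $G\in\mathcal G$. The symmetrized spaces of Stepaniants (2023, Appendix G.1) are examples.

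From independent copies $(F_i,U_i)$ of a pair $(F,U)\in\mathcal X\times\mathcal Y$ we compute
$$\widehat G_{n,\lambda}=\operatorname*{argmin}_{G\in\mathcal G}\ \frac1n\sum_{i=1}^n\|U_i-GF_i\|^2+\lambda J(G).$$
The risk is $R(G)=\mathbb E\|U-GF\|^2$. As in (1), $G_{\mathcal G}$ is a minimizer of $R$ over $\mathcal G$, assumed to exist. Its *residual* is $\xi=U-G_{\mathcal G}F$.

**Assumption 1.** The input $F$ is centered with trace-class covariance $\Sigma\neq0$. For some $\kappa\ge1$ and all $f\in\mathcal X$,
$$\mathbb Ee^{\langle f,F\rangle}\le e^{\kappa^2\langle\Sigma f,f\rangle/2}.$$

Optimality of $G_{\mathcal G}$ gives, for all $G\in\mathcal G$,
$$\mathbb E\langle\xi,GF\rangle=0,\qquad R(G)-R(G_{\mathcal G})=\|G-G_{\mathcal G}\|_\Sigma^2.\tag{2}$$

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Sigma$, with eigenfunctions $\phi_j$. We measure smoothness with the contraction
$$T=w(\Sigma)^{-1/2},\qquad w(x)=1+\sum_{i:\,\mu_i>0}\frac{\mu_i}{\mu_i+x},$$
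where $\infty^{-1/2}=0$.

**Assumption 2.** For some $\alpha\in[0,1]$, the residual has the form $\xi=T^\alpha\eta$ with $\|\eta\|_{\psi_2}\le\sigma$. For $\alpha=0$ this means only that $\|\xi\|_{\psi_2}\le\sigma$, and $\mathcal Y$ may differ from $\mathcal X$.

The residual may depend on $F$. In a well-specified model it is the noise. If $\mu_j\asymp j^{-a}$ with $a>1$, then $w(\mu_j)\asymp j$ and $\|\eta\|^2\asymp\sum_jj^\alpha\langle\xi,\phi_j\rangle^2$. For Laplacian eigenfunctions in dimension $d$, Weyl's law identifies this with the squared spectral Sobolev norm of order $\alpha d/2$.

**Assumption 3.** The quadratic forms $\|G\|_\Sigma^2$ and $\|G\|_{\rm HS}^2$ are compact on $\mathcal G$, with decreasing eigenvalues $\gamma_k$ and $\rho_k$. For some $r\ge0$ and $s,a,A\ge1$, and all $k\ge1$,
$$\gamma_k\le Ak^{-r},\qquad\rho_k\le Ak^{-s},\qquad\sum_{j\ge k}\mu_j\le Ak^{1-a}.$$

Summing over $k/2\le j\le k$ in the last condition gives
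$$\mu_k\le2^aAk^{-a}.\tag{3}$$

The hypotheses of (1) imply all three assumptions with $\alpha=0$. Assumption 1 is their strict subgaussianity. The $\rho_k$ are the Mercer eigenvalues of the kernel, and both the kernel and $\Sigma$ have finite trace, so $s=a=1$ is always allowed. For Assumption 2, expand $\|GF\|^2$ in coordinates and use the triangle inequality in $\psi_1$ to get
$$\|GF\|_{\psi_2}\le C\kappa\|G\|_\Sigma.\tag{4}$$
Since $\|G_{\mathcal G}\|_\Sigma^2\le\mathbb E\|U\|^2$, we obtain $\|\xi\|_{\psi_2}\le C\kappa\|U\|_{\psi_2}$. This is finite when the solution map has linear growth and the noise is subgaussian with trace-class proxy, as assumed for (1).

## 3 Error Analysis

### 3.1 Reduction to a Gaussian Complexity

The rate (1) reflects a count of the effective parameters of $G$. A residual of bounded norm cannot be large in all output directions at once, so this count can be wasteful. We use instead
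$$M_\Sigma(\lambda,B)=\mathbb E\sup\big\{\|BGZ\|^2:\ G\in\mathcal G,\ \|G\|_\Sigma^2+\lambda J(G)\le1\big\},\qquad Z\sim N(0,\Sigma),$$
where $B$ is a self-adjoint contraction on $\mathcal Y$.

**Lemma 1.** *Let Assumption 1 hold, and let $\xi=B\eta$ with $\|\eta\|_{\psi_2}\le\sigma$. There are $c_\kappa,C_\kappa>0$, depending only on $\kappa$, such that if $\lambda\ge C_\kappa\rho_1\operatorname{tr}(\Sigma)/n$ and $\log(4/\delta)\le c_\kappa n$, then with probability at least $1-\delta$,*
$$R(\widehat G_{n,\lambda})-R(G_{\mathcal G})\le8\lambda J(G_{\mathcal G})+C_\kappa\sigma^2\,\frac{M_\Sigma(\lambda,B)+\log(4/\delta)}n.$$

The spectral theorem gives $\|T^\alpha y\|\le\|y\|^{1-\alpha}\|Ty\|^\alpha$. By Hölder's inequality, for any covariance $S$,
$$M_S(\lambda,T^\alpha)\le M_S(\lambda,I)^{1-\alpha}M_S(\lambda,T)^\alpha.\tag{5}$$
It therefore suffices to treat $B=I$ and $B=T$.

### 3.2 Bounds on the Complexity

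Define
$$p_1=\max(r,\ s+a),\qquad p_2=\max(2r,\ 2s+a).$$
In the next three propositions, $m\ge1$ is an integer and $C$ depends only on $A$ and $a$.

**Proposition 2.** *Under Assumption 3, $M_\Sigma(\lambda,I)\le Cm$ whenever $\lambda\ge m^{-p_1}$.*

The second bound makes Section 1.1 rigorous. It does not depend on the kernel.

**Proposition 3.** *If $\mathcal G$ is symmetric, then $M_\Sigma(\lambda,T)\le7$ for all $\lambda>0$.*

For the third bound, note that a family with $m^2$ parameters can place more than $m$ of them on at most $m$ output directions. By symmetry, we can measure those directions by including them in the input.

**Proposition 4.** *Let $\mathcal G$ be symmetric, let Assumption 3 hold, and let $\lambda\ge m^{-p_2}$. There is a covariance $\Delta$ of rank at most $m$, determined by $\mathcal G,\Sigma,m,\lambda$, such that*
$$\operatorname{tr}\Delta\le\sum_{j>m}\mu_j,\qquad M_{\Sigma+\Delta}(\lambda,I)\le Cm,\qquad M_{\Sigma+\Delta}(\lambda,T)\le22.$$
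*Here $T$ is still defined from $\Sigma$.*

### 3.3 Oracle Inequality

**Theorem 5 (Oracle Inequality).** *Let Assumptions 1–3 hold. There are $c,C_0,C>0$, depending only on $\kappa,A,a$, with the following property. Take $\lambda=C_0n^{-p/(p+1-\alpha)}$ and $\delta\in(0,1)$ with $\log(4/\delta)\le cn$. Then, with probability at least $1-\delta$,*
$$R(\widehat G_{n,\lambda})\le R(G_{\mathcal G})+C\big(J(G_{\mathcal G})+\sigma^2\big)\,n^{-\frac p{p+1-\alpha}}+C\sigma^2\frac{\log(4/\delta)}n\tag{6}$$
*in each of the following cases.*

*(a) $\mathcal G$ is arbitrary, $\alpha=0$ and $p=p_1$.*

*(b) $\mathcal G$ is symmetric, $\alpha\in[0,1]$ and $p=p_1$.*

*(c) $\mathcal G$ is symmetric, $\alpha\in[0,1]$ and $p=p_2$, and the system is driven by $F+\Xi$. Here $\Xi\sim N(0,\Delta)$ is independent of $F$, with $\Delta$ from Proposition 4 at $m=\lceil n^{1/(p+1-\alpha)}\rceil$. In this case $R$, $G_{\mathcal G}$ and $\xi$ refer to the input $F+\Xi$ and its response.*

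*If $\mathcal G$ is symmetric and $\alpha=1$, Assumption 3 is unnecessary. With unperturbed inputs, $\lambda=C_\kappa\rho_1\operatorname{tr}(\Sigma)/n$ and $\log(4/\delta)\le c_\kappa n$, with probability at least $1-\delta$,*
$$R(\widehat G_{n,\lambda})\le R(G_{\mathcal G})+8C_\kappa\,\frac{\rho_1\operatorname{tr}(\Sigma)J(G_{\mathcal G})+\sigma^2\log(4/\delta)}n.\tag{7}$$

**Proof.** Let $m=\lceil n^{1/(p+1-\alpha)}\rceil$ and $C_0=\max(1,2C_\kappa A^2)$. Then $\lambda\ge m^{-p}$ and $\lambda\ge2C_\kappa\rho_1\operatorname{tr}(\Sigma)/n$. In case (c), $F+\Xi$ satisfies Assumption 1 with the same $\kappa$, and its covariance has trace at most $2\operatorname{tr}\Sigma$. So Lemma 1 applies in each case with $B=T^\alpha$, read as $I$ when $\alpha=0$.

By Propositions 2–4 and (5), the complexity is at most $Cm^{1-\alpha}$. Since $m^{1-\alpha}/n\le2n^{-p/(p+1-\alpha)}$, this proves (6). The bound (7) follows from Lemma 1 and Proposition 3 alone. ∎

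Case (a) recovers the exponent of (1) when $r\ge s+a$ and improves it otherwise. In particular, it gains at least one full unit when $r$ is read off from the kernel through $\gamma_k\le\mu_1\rho_k$, as in Section 4.3 of Stepaniants (2023).

In case (c), suppose the response to an input $f$ is $G_*f+\varepsilon$, with $G_*\in\mathcal G$ and independent centered noise. Then $G_*$ is an oracle for both input laws. Because $\|\cdot\|_\Sigma\le\|\cdot\|_{\Sigma+\Delta}$, the bound (6) also holds for the risk under the *original* inputs.

The perturbation is small in two senses. First, $\operatorname{tr}\Delta\to0$ as $n\to\infty$. Second, $\Sigma+\Delta$ satisfies the last condition of Assumption 3 with constant $2^aA$. Indeed, the sum of its eigenvalues from index $k$ onward is at most $\sum_{j\ge k}\mu_j+\sum_{j>m}\mu_j$ for $k\le2m$, and at most $\sum_{j\ge k-m}\mu_j$ for $k>2m$. The gain therefore does not come from slower spectral decay of the inputs.

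### 3.4 Optimality

Fix $A'\ge4^a$. Call a choice of training inputs $f_1,\dots,f_n$ *admissible* if it does not depend on the responses and $\overline\Sigma=\frac1n\sum_i\mathbb Ef_i\otimes f_i$ satisfies the last condition of Assumption 3 with constant $A'$. When $a=1$, we also admit adaptive choices for which $\frac1n\sum_i\mathbb E\|f_i\|^2\le A'$ under every true operator.

**Theorem 6.** *Fix $r,s,a,\alpha$ and $A'$. There is $c>0$ such that, for every $n$ and each case below, there are an RKHS $\mathcal G$, a Gaussian input law and an independent Gaussian noise $\varepsilon$ with two properties. Assumptions 1–3 hold for $U=GF+\varepsilon$, $G\in\mathcal G$, with $\kappa=1$, $A=2^a$ and $\sigma$ an absolute constant. Every estimator $\widetilde G$ satisfies*
$$\sup_{J(G)\le1}\mathbb P_G\big(\|\widetilde G-G\|_\Sigma^2\ge c\,\epsilon_n\big)\ge c.$$

*(a) $\epsilon_n=n^{-p_1/(p_1+1)}$, for all admissible inputs, although Assumption 2 holds with $\alpha=1$.*

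*(b) $\mathcal G$ is symmetric and $\epsilon_n=n^{-p_1/(p_1+1-\alpha)}$, for inputs drawn from $N(0,\Sigma)$.*

*(c) $\mathcal G$ is symmetric and $\epsilon_n=n^{-p_2/(p_2+1-\alpha)}$, for all admissible inputs.*

Without symmetry, then, neither smooth noise nor admissible designed inputs improve the worst case. For $\alpha<1$, the perturbation in Theorem 5(c) cannot be dropped. The hard instances have finite rank and depend on $n$, so Theorem 6 concerns the class defined by our assumptions. Corollary 7 gives lower bounds for a fixed kernel and covariance.

## 4 Examples

### 4.1 Sobolev Kernels

Let $(e_j)$ be an orthonormal basis of $\mathcal X=\mathcal Y$. For $s\ge0$, let $\mathcal G_s$ be the space with
$$J(G)\asymp\sum_{i,j}(i+j)^{2s}\langle Ge_i,e_j\rangle^2.$$
For Laplacian eigenfunctions in dimension $d$, this is a Sobolev space of order $sd$, and $\rho_k\asymp k^{-s}$. Here the exponent $2s+a$ requires no perturbation.

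**Corollary 7.** *Suppose Assumptions 1 and 2 and the last condition of Assumption 3 hold, and put $p=2s+a$. With unperturbed inputs, (6) holds for $\mathcal G_s$ with $\alpha=0$, and for its symmetric subspace with any $\alpha\in[0,1]$. The constants may also depend on the norm equivalence above.*

*If $\Sigma e_j=\mu_je_j$ with $\mu_j\asymp j^{-a}$ and $a>1$, both rates are minimax over the unit ball and the noise laws allowed by Assumption 2. The rate for $\mathcal G_s$ remains optimal when the noise is a Gaussian multiple of $e_1$.*

The worked example of Stepaniants (2023, Section 4.3) uses Brownian bridge inputs and the first-order Sobolev space on the unit square, so $s=1$ and $a=2$. It is treated there with $r=1$. No $r>2$ is valid, because the functions $e_j\otimes e_1$ give eigenvalues of order $j^{-2}$. The rates compare as follows.

| Bound | Rate |
|---|---|
| (1) with $r=1$ | $n^{-1/2}$ |
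| (1) with any valid $r$ | no faster than $n^{-2/3}$ |
| Corollary 7, unconstrained | $n^{-4/5}$ |
| Corollary 7, symmetric | $n^{-4/(5-\alpha)}$ |
| Corollary 7, symmetric with $\alpha=1$ | $n^{-1}$ |

The third row agrees with the rate of Lian (2015) for a penalty on the input variable only. For $\alpha>0$, the last two rows are faster than the minimax rate of the unconstrained class.

### 4.2 Elliptic Equations with Rough Coefficients

Consider a self-adjoint, uniformly elliptic operator in divergence form on a bounded domain in dimension $d\le3$, with bounded measurable coefficients and Dirichlet conditions. Its $k$th eigenvalue is at least $ck^{2/d}$, so its Green's function $G_*$ is symmetric and square integrable. For $d\ge2$, $G_*$ is unbounded and lies in no RKHS with a bounded kernel.

We may instead take $\mathcal G$ to be all symmetric $L^2$ functions, with $J=\|\cdot\|_{\rm HS}^2$. Writing $\widehat\Sigma=\frac1n\sum_iF_i\otimes F_i$, the estimator solves
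$$\widehat\Sigma G+G\widehat\Sigma+2\lambda G=\frac1n\sum_i(U_i\otimes F_i+F_i\otimes U_i).$$
This is a regularized symmetric Procrustes problem (Higham, 1988). The form $\|G\|_\Sigma^2$ is not compact on this space, so (1) does not apply. Yet (7) gives prediction error $O(\log(4/\delta)/n)$ whenever the noise satisfies Assumption 2 with $\alpha=1$.

### 4.3 Heat Equation and Time Reversal

On the time interval $[0,1]$, consider any space of time-invariant Green's functions $g(x,y,t-t')$ with $g$ symmetric in $(x,y)$. They may also be causal, as for the heat equation. Let $V$ be the isometry $(Vu)(y,t)=u(y,1-t)$. Then $VG$ has kernel $g(x,y,1-t-t')$, which is symmetric.

Replacing $(U,G)$ by $(VU,VG)$ changes neither the empirical nor the population risk. Hence Theorem 5(b), Theorem 5(c) and (7) apply, with Assumption 2 imposed on $V\xi$.

## 5 Conclusion

The eigenvalues $\gamma_k$ do not determine how fast a Green's function can be learned. Symmetry lets least squares exploit smooth residuals, up to the parametric rate, and lets a small change of the inputs double the exponent $r$. Like (1), our bounds concern fully observed functions and square integrable noise. They do not cover white noise or discretization error, and the perturbation in Theorem 5(c) requires knowledge of $\Sigma$.

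## Appendix A. Subgaussian Functions

We use three published results. Bars denote averages of $n$ independent copies, and $t\ge1$.

**(F1)** (Koltchinskii and Lounici, 2017, Theorem 9.) Let $F$ satisfy Assumption 1 with $\|\Sigma\|_{\rm op}\le1$, and put $x=(\operatorname{tr}\Sigma+t)/n$. With probability at least $1-e^{-t}$, $\|\widehat\Sigma-\Sigma\|_{\rm op}\le C(\sqrt x+x)$, where $C$ depends only on $\kappa$.

**(F2)** (Talagrand's comparison theorem; Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Let $F$ satisfy Assumption 1 and let $Z\sim N(0,\Sigma)$. Let $\mathcal A\subset\mathcal X$ be a bounded set containing $0$ on which $\langle\Sigma h,h\rangle\le1$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{h\in\mathcal A}\langle h,F\rangle\le C\kappa\Big(\mathbb E\sup_{h\in\mathcal A}\langle h,Z\rangle+u\Big).$$

**(F3)** (Bernstein's inequality in Hilbert space; Pinelis and Sakhanenko, 1986.) If $\|\zeta\|_{\psi_1}\le1$, then $\|\overline\zeta-\mathbb E\zeta\|\le C(\sqrt{t/n}+t/n)$ with probability at least $1-2e^{-t}$.

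The next lemma separates the complexity from the confidence level. Its proof adapts the variational argument with truncated Gaussian measures used by Zhivotovskiy (2024).

**Lemma 8.** *Let $\zeta$ take values in a separable Hilbert space. Suppose $\|\langle u,\zeta\rangle\|_{\psi_1}\le1$ for all unit $u$, and $\|\zeta\|_{\psi_2}\le\sqrt N$ with $N\ge1$. With probability at least $1-e^{-t}$,*
$$\|\overline\zeta-\mathbb E\zeta\|\le C\Big(\sqrt{\tfrac{N+t}n}+\tfrac{N+t}n\Big).$$

**Proof.** By projection and monotone convergence, we may assume the dimension is finite. Let $g$ have law $\mathsf P=N(0,I/N)$, independently of $\zeta$. Then $\langle g,\zeta\rangle$ is distributed as a standard normal variable times $\|\zeta\|/\sqrt N$. Hence $\mathbb Ee^{|\langle g,\zeta\rangle|/b}\le2$ for an absolute constant $b$.

By Markov's inequality, the symmetric set $E=\{g:\mathbb E_\zeta e^{|\langle g,\zeta\rangle|/b}\le4\}$ has $\mathsf P(E)\ge\frac12$. By Jensen's inequality, $\|\langle g,\zeta\rangle\|_{\psi_1}\le2b$ for each $g\in E$. The deterministic set
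$$\Theta=\{\vartheta:\|\langle\vartheta,\zeta\rangle\|_{\psi_1}\le1+2b\}$$
thus contains $u+E$ for every unit $u$.

Let $W=\sum_i(\zeta_i-\mathbb E\zeta)$. The usual bound for centered subexponential variables gives $\mathbb Ee^{x\langle\vartheta,W\rangle}\le e^{Cnx^2}$ for $\vartheta\in\Theta$ and $0<x\le c$. Choose a unit $u$ with $\langle u,W\rangle=\|W\|$. A change of variables and the symmetry of $E$ give
$$\int_\Theta e^{x\langle\vartheta,W\rangle}d\mathsf P(\vartheta)\ge e^{x\|W\|-N/2}\int_Ee^{\langle g,\,xW-Nu\rangle}d\mathsf P(g)\ge\tfrac12e^{x\|W\|-N/2}.$$
Therefore $\mathbb Ee^{x\|W\|}\le2e^{N/2+Cnx^2}$. Apply Markov's inequality with $x=\min(c,\sqrt{(N+t)/n})$. ∎

## Appendix B. Results for Error Analysis

Write $\langle G,H\rangle_\lambda=\langle G,H\rangle_\Sigma+\lambda\langle G,H\rangle_{\mathcal G}$. This is an equivalent inner product on $\mathcal G$. Let $\mathcal B$ be its unit ball.

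### B.1 Proof of Lemma 1

Put $t=\log(4/\delta)$ and $M=M_\Sigma(\lambda,B)$. Constants here depend only on $\kappa$. Taking $c_\kappa\le1\le C_\kappa$, we have $1\le t\le n$ and $M\le\rho_1\operatorname{tr}(\Sigma)/\lambda\le n$.

*1. The empirical norm.* Let $\theta=\lambda/\rho_1$. The function $(\Sigma+\theta I)^{-1/2}F$ satisfies Assumption 1. Its covariance has norm at most $1$ and trace at most $n/C_\kappa$. For $C_\kappa$ large and $c_\kappa$ small, (F1) gives $\widehat\Sigma\succeq\Sigma-\frac12(\Sigma+\theta I)$ with probability at least $1-e^{-t}$. Since $\theta\|H\|_{\rm HS}^2\le\lambda J(H)$, on this event
$$\|H\|_{\widehat\Sigma}^2+\lambda J(H)\ge\tfrac12\|H\|_\lambda^2\qquad\text{for all }H\in\mathcal G.\tag{8}$$

*2. The basic inequality.* Define $\zeta\in\mathcal G$ by $\langle\zeta,G\rangle_\lambda=\langle\xi,GF\rangle$. It is centered by (2). For $H=\widehat G_{n,\lambda}-G_{\mathcal G}$, the first-order condition for the estimator reads
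$$\|H\|_{\widehat\Sigma}^2+\lambda J(H)=\langle\overline\zeta,H\rangle_\lambda-\lambda\langle G_{\mathcal G},H\rangle_{\mathcal G}\le\Big(\|\overline\zeta\|_\lambda+\sqrt{\lambda J(G_{\mathcal G})}\Big)\|H\|_\lambda.$$
Together with (8), this gives
$$\|H\|_\Sigma^2\le8\|\overline\zeta\|_\lambda^2+8\lambda J(G_{\mathcal G}).\tag{9}$$

*3. The stochastic term.* In this step $\mathcal G$ carries the norm $\|\cdot\|_\lambda$. Let $\Lambda=\sup_{G\in\mathcal B}\|BGF\|$, so that $\|\zeta\|_\lambda\le\Lambda\|\eta\|$. Apply (F2) to $\mathcal A=\{G^*By:G\in\mathcal B,\ \|y\|\le1\}$, on which $\langle\Sigma h,h\rangle\le\|G\|_\Sigma^2\le1$. With $\Lambda_0=C\sqrt{M+1}$, it shows that $\|(\Lambda-\Lambda_0)_+\|_{\psi_2}\le C$.

Split $\zeta=\zeta'+\zeta''$, where $\zeta'=\zeta\mathbf 1\{\Lambda\le2\Lambda_0\}$. Then $\|\zeta''\|_\lambda\le2(\Lambda-\Lambda_0)_+\|\eta\|$. A product of two subgaussian variables is subexponential whatever their dependence, so $\|\zeta''\|_{\psi_1}\le C\sigma$. By (F3),
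$$\|\overline{\zeta''}-\mathbb E\zeta''\|_\lambda\le C\sigma\sqrt{t/n}$$
with probability at least $1-2e^{-t}$.

For the other part, $\|\zeta'\|_{\psi_2}\le2\Lambda_0\sigma$. For $G\in\mathcal B$, (4) gives $\|\langle\zeta',G\rangle_\lambda\|_{\psi_1}\le\|\xi\|_{\psi_2}\|GF\|_{\psi_2}\le C\sigma$. Lemma 8 applied to $\zeta'/(C\sigma)$ with $N=M+1$ yields
$$\|\overline{\zeta'}-\mathbb E\zeta'\|_\lambda\le C\sigma\sqrt{(M+t)/n}$$
with probability at least $1-e^{-t}$.

The means of $\zeta'$ and $\zeta''$ cancel. Insert both bounds in (9) and use (2). The total failure probability is at most $4e^{-t}=\delta$. ∎

### B.2 Two Gaussian Lemmas

If $V\sim N(0,S)$ and $S$ has rank at most $m$, then $V=S^{1/2}g$ with $g$ standard normal on the range of $S$. Since $\|GV\|\le\|G\|_S\|g\|$,
$$\mathbb E\sup_{\|G\|_S\le1}\|GV\|^2\le m.\tag{10}$$

The next lemma removes a few leading eigendirections and treats the rest by a variance bound. The same division is used in trace estimation (Meyer et al., 2021).

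**Lemma 9.** *Let $V\sim N(0,S)$. Let $H_1,H_2,\dots$ be orthogonal for $\langle\cdot,\cdot\rangle_S$, with $\|H_k\|_S\le1$ and $\sum_k\|H_k\|_S^2\le q$. Then*
$$\mathbb E\sup_{\|x\|_2\le1}\Big\|\sum_kx_kH_kV\Big\|^2\le q.$$
*Moreover, for each $m\ge1$ there is a deterministic orthogonal projection $P$ on $\mathcal Y$, of rank at most $m$, such that*
$$\mathbb E\sup_{\|x\|_2\le1}\Big\|P^\perp\sum_kx_kH_kV\Big\|^2\le\frac qm+\sqrt{2q}.$$

**Proof.** Let $L=\sum_kH_kV\otimes H_kV$. The two suprema equal $\|L\|_{\rm op}$ and $\|P^\perp LP^\perp\|_{\rm op}$. The first claim follows from $\mathbb E\operatorname{tr}L\le q$. For the second, let $P$ project on the $m$ leading eigenvectors of $\mathbb EL$. Then
$$\|P^\perp LP^\perp\|_{\rm op}\le q/m+\|L-\mathbb EL\|_{\rm HS}.$$

Take an orthonormal basis $(y_j)$ of $\mathcal Y$ and put $h_{kj}=S^{1/2}H_k^*y_j$. The entry $\langle Ly_j,y_{j'}\rangle$ is the quadratic form of $Q_{jj'}=\sum_kh_{kj}\otimes h_{kj'}$ in standard Gaussian variables. Its variance is at most
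$$2\|Q_{jj'}\|_{\rm HS}^2=2\sum_{k,l}\langle h_{kj},h_{lj}\rangle\langle h_{kj'},h_{lj'}\rangle.$$
Sum over $j,j'$, which is justified by $\sum_{k,j}\|h_{kj}\|^2\le q$. Since $\sum_j\langle h_{kj},h_{lj}\rangle=\langle H_k,H_l\rangle_S$, we obtain
$$\mathbb E\|L-\mathbb EL\|_{\rm HS}^2\le2\sum_{k,l}\langle H_k,H_l\rangle_S^2=2\sum_k\|H_k\|_S^4\le2q.\qquad∎$$

Now split $Z\sim N(0,\Sigma)$ as $Z_0+Z_1$, where $Z_0$ is its projection on the $m$ leading eigenfunctions. The two parts are independent. Let $\Sigma_1$ be the covariance of $Z_1$, and let $\tau=\operatorname{tr}\Sigma_1=\sum_{j>m}\mu_j$.

**Lemma 10.** *Let Assumption 3 hold, let $\ell\in\{1,2\}$, and let $\lambda\ge m^{-p_\ell}$. Then*
$$\mathbb E\sup_{G\in\mathcal B}\|P^\perp GZ_1\|^2\le Cm,$$
*with $P=0$ if $\ell=1$, and with a deterministic orthogonal projection $P$ of rank at most $m$ if $\ell=2$.*

**Proof.** Put $q=m^\ell$. We use the first part of Lemma 9 when $\ell=1$ and the second when $\ell=2$. In either case, a family with $\sum_k\|H_k\|_S^2\le Cq$ gives the bound $Cm$.

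*Case $p_\ell=\ell r$.* Here $r\ge s+a/2\ge3/2$ and $\lambda\ge q^{-r}$. Take an eigenbasis $(H_k)$ of the form $\|\cdot\|_\Sigma^2$ on $\mathcal G$, normalized in $\|\cdot\|_\lambda$. Then $\mathcal B=\{\sum_kx_kH_k:\|x\|_2\le1\}$, and
$$\sum_k\|H_k\|_\Sigma^2=\sum_k\frac{\gamma_k}{\gamma_k+\lambda}\le q+Aq^r\sum_{k>q}k^{-r}\le(1+2A)q.$$
Lemma 9 proves the claim with $Z$ in place of $Z_1$. Jensen's inequality transfers it to $Z_1=\mathbb E[Z\mid Z_1]$.

*Case $p_\ell=\ell s+a$.* Let $\mathcal V$ be spanned by the $q$ leading eigenvectors of the form $\|\cdot\|_{\rm HS}^2$ on $\mathcal G$. Write $G\in\mathcal B$ as $G'+G''$, where $G'$ is its $\mathcal G$-orthogonal projection on $\mathcal V$. Then
$$\|G''\|_{\rm HS}^2\le\rho_{q+1}/\lambda\le Am^a.\tag{11}$$
From $\tau\le Am^{1-a}$ and (3), it follows that
$$\mathbb E\sup_{G\in\mathcal B}\|G''Z_1\|^2\le A^2m,\qquad\|G'\|_{\Sigma_1}\le\|G\|_\Sigma+\sqrt{\mu_{m+1}}\,\|G''\|_{\rm HS}\le C.\tag{12}$$
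Elements of $\mathcal V$ with zero $\Sigma_1$-seminorm annihilate $Z_1$ almost surely. Modulo these, $\mathcal V$ has a $\Sigma_1$-orthonormal basis of at most $q$ elements, in which $G'$ has coefficient norm at most $C$. Lemma 9 with $V=Z_1$ gives $\mathbb E\sup_{G\in\mathcal B}\|P^\perp G'Z_1\|^2\le Cm$. Adding the bound for $G''$ finishes the proof. ∎

### B.3 Proof of Proposition 2

By (10), $\mathbb E\sup_{G\in\mathcal B}\|GZ_0\|^2\le m$. Combine this with Lemma 10 for $\ell=1$. ∎

### B.4 Proof of Proposition 3

Complete the eigenfunctions of $\Sigma$ to an orthonormal basis $(\phi_j)$, with $\mu_j=0$ on its null space. The index $j$ runs over the whole basis, and $i$ runs over the positive eigenvalues in decreasing order. Write $Z=\sum_i\sqrt{\mu_i}\,g_i\phi_i$ with independent standard normal $g_i$, and set
$$g_*=\sup_{k\ge1}\frac1k\sum_{i\le k}g_i^2.$$
These averages form a reverse martingale. Doob's inequality gives $\mathbb Eg_*\le2(\mathbb Eg_1^4)^{1/2}=2\sqrt3$.

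Fix $j$ with $w(\mu_j)<\infty$; for all other $j$ we have $T\phi_j=0$. The weights $\mu_i/(\mu_i+\mu_j)$ are summable and nonincreasing in $i$. Summation by parts gives
$$\sum_i\frac{\mu_i}{\mu_i+\mu_j}\,g_i^2\le g_*\,w(\mu_j).$$
With $G_{ij}=\langle G\phi_i,\phi_j\rangle$, the Cauchy–Schwarz inequality then yields
$$\langle GZ,\phi_j\rangle^2\le g_*\,w(\mu_j)\sum_i(\mu_i+\mu_j)G_{ij}^2.$$
Divide by $w(\mu_j)$ and sum over $j$. Simultaneously for all $G$,
$$\|TGZ\|^2\le g_*\big(\|G\|_\Sigma^2+\|G^*\|_\Sigma^2\big).$$
For symmetric $G\in\mathcal B$ the right side is at most $2g_*$. Hence $M_\Sigma(\lambda,T)\le4\sqrt3<7$. ∎

### B.5 Proof of Proposition 4

If $\tau=0$, take $\Delta=0$ and use (10) and Proposition 3. Otherwise take $P$ from Lemma 10 with $\ell=2$, and set
$$\Delta=\frac\tau mP.$$
Let $\Xi\sim N(0,\Delta)$ be independent of $Z$. The supremum defining $M_{\Sigma+\Delta}$ runs over
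$$\mathcal B'=\Big\{G\in\mathcal G:\|G\|_\lambda^2+\frac\tau m\|GP\|_{\rm HS}^2\le1\Big\}\subset\mathcal B.$$

*The bound for $B=I$.* Decompose
$$G(Z+\Xi)=GZ_0+G\Xi+PGZ_1+P^\perp GZ_1.$$
We bound the expected supremum over $\mathcal B'$ of the squared norm of each term. The first two give at most $m$ each, by (10). For the third, symmetry gives $\|PG\|_{\rm op}^2=\|GP\|_{\rm op}^2\le m/\tau$, while $\mathbb E\|Z_1\|^2=\tau$. So it also gives at most $m$. The fourth gives at most $Cm$, by Lemma 10.

*The bound for $B=T$.* For $j\le m$, the terms $i>m$ in $w$ show that $w(\mu_j)\ge\tau/(2\mu_j)$. For all other $j$, the terms $i\le m$ show that $w(\mu_j)\ge m/2$. Using $\langle G\Xi,\phi_j\rangle=\langle\Xi,G\phi_j\rangle$, we find for $G\in\mathcal B'$ that
$$\|TG\Xi\|^2\le\frac{2\|\Xi\|^2}\tau\sum_{j\le m}\mu_j\|G\phi_j\|^2+\frac2m\|G\Xi\|^2\le\frac{2\|\Xi\|^2}\tau+\frac2m\|G\Xi\|^2.$$
By (10), the expected supremum is at most $4$. With Proposition 3, $M_{\Sigma+\Delta}(\lambda,T)\le(\sqrt7+2)^2<22$. ∎

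## Appendix C. Lower Bounds and Sobolev Kernels

We use the van Trees inequality (see Gill and Levit, 1995) in the following form. Consider a regular model with parameter $\vartheta\in\mathbb R^q$. Give the coordinates independent priors with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. If $\overline{\mathcal I}$ is the prior mean of the Fisher information, then for every estimator $\widetilde\vartheta$ and every unit vector $z$,
$$\mathbb E\langle\widetilde\vartheta-\vartheta,z\rangle^2\ge\big(\langle\overline{\mathcal I}z,z\rangle+\pi^2/h^2\big)^{-1}.\tag{13}$$

### C.1 Proof of Theorem 6

*1. The instances.* In cases (a), (b), (c), let $(\ell,b)$ be $(1,0)$, $(1,\alpha)$, $(2,\alpha)$ respectively. Put $p=p_\ell$ and $m=2\lceil n^{1/(p+1-b)}\rceil$, so that $\epsilon_n\asymp m^{-p}$.

Take continuous orthonormal functions $v,e_1,\dots,e_m$ in $\mathcal X=\mathcal Y$. Let $\Pi$ be the projection on $\mathcal X_m=\operatorname{span}(e_1,\dots,e_m)$. Define the instances by the table below, with $J(G)=m^{p-a}\|G\|_{\rm HS}^2$.

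| Case | $\mathcal G$ | $\Sigma$ | Noise covariance | $\nu$ |
|---|---|---|---|---|
| (a) | $\{v\otimes u:u\in\mathcal X_m\}$ | $m^{-a}\Pi+v\otimes v$ | $\nu\,v\otimes v$ | $1$ |
| (b) | $\{v\otimes u+u\otimes v:u\in\mathcal X_m\}$ | $m^{-a}\Pi$ | $\nu\,v\otimes v$ | $m^{-\alpha}$ |
| (c) | $\{G:G=G^*=\Pi G\Pi\}$ | $m^{-a}\Pi$ | $\nu\,\Pi$ | $m^{-1-\alpha}$ |

In each case $q=\dim\mathcal G$ lies in $[m^\ell/2,m^\ell]$, and $q\nu\ge m^{1-b}/2$. On $\mathcal G$,
$$\tfrac12m^{-a}\|G\|_{\rm HS}^2\le\|G\|_\Sigma^2\le m^{-a}\|G\|_{\rm HS}^2.\tag{14}$$

For $k\le q$ we have $\rho_k=m^{a-p}\le q^{-s}$ and $\gamma_k\le m^{-p}\le q^{-r}$. The tail condition on $\Sigma$ holds with $A=2^a$. This verifies Assumption 3.

On the range of the noise, $w(\Sigma)$ is at most $5/2$ in (a), equals $1+m$ in (b), and equals $1+m/2$ in (c). Hence $\eta=T^{-\alpha}\varepsilon$ is Gaussian with $\mathbb E\|\eta\|^2\le5/2$, where in (a) we may take $\alpha=1$. This verifies Assumption 2.

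*2. The information.* Place the prior above on the coordinates of $G$ in a Hilbert–Schmidt orthonormal basis of $\mathcal G$, with $h^2=m^{a-p}/q$. It is supported in $\{J\le1\}$. From here on, $\overline\Sigma$ includes the average over this prior. It satisfies the tail condition with constant $A'$, including for adaptive inputs when $a=1$.

In each case $Gf_i$ lies in the range of the noise, where the noise is $N(0,\nu I)$. In (b) this holds because $f_i\in\mathcal X_m$. The rule that selects the inputs does not involve $G$, so the score in direction $H$ is $\nu^{-1}\sum_i\langle\varepsilon_i,Hf_i\rangle$. Its terms are martingale differences. Therefore $\overline{\mathcal I}$ is the quadratic form $(n/\nu)\|H\|_{\overline\Sigma}^2$.

There is a subspace $\mathcal G'\subset\mathcal G$ of dimension at least $q/4$ on which
$$\|H\|_{\overline\Sigma}^2\le Cm^{-a}\|H\|_{\rm HS}^2.$$
In (b), take $\mathcal G'=\mathcal G$. In (a) and (c), apply (3) to $\overline\Sigma$ and use eigenvalue interlacing. This gives a subspace of $\mathcal X_m$ of dimension $m/2$ whose projection $\Pi'$ satisfies $\Pi'\overline\Sigma\Pi'\preceq Cm^{-a}I$. Take $\mathcal G'=\{H\in\mathcal G:H=H\Pi'\}$.

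*3. The risk.* Replace $\widetilde G$ by its $\|\cdot\|_\Sigma$-projection on $\{G\in\mathcal G:J(G)\le1\}$. This does not increase the loss, and makes it at most $4m^{-p}$. Sum (13) over an orthonormal basis of $\mathcal G'$ and use (14):
$$\mathbb E\|\widetilde G-G\|_\Sigma^2\ge\frac{c\,q\,m^{-a}}{nm^{-a}/\nu+q\,m^{p-a}}\ge\frac c{2nm^{b-1}+m^p}\ge c'm^{-p}.$$
The last step uses $n\le m^{p+1-b}$. Since the loss is at most $4m^{-p}$, it exceeds $c'm^{-p}/2$ with probability at least $c'/8$ under the prior. The supremum over $G$ is at least as large. ∎

### C.2 Proof of Corollary 7

For the upper bounds, the proof of Theorem 5 shows that it suffices to prove $M_\Sigma(\lambda,I)\le Cm$ when $\lambda\ge m^{-2s-a}$. Let $\Pi$ project on $e_1,\dots,e_m$, and split $G\in\mathcal B$ into $G'=G\Pi$ and $G''=G\Pi^\perp$. Then
$$\|G''\|_{\rm HS}^2\le Cm^{-2s}J(G)\le Cm^a.$$
This is (11), so (12) holds up to constants. The function $\Pi Z_1$ has covariance $S=\Pi\Sigma_1\Pi$ of rank at most $m$, and $\|G\|_S=\|G'\|_{\Sigma_1}\le C$. Thus (10) bounds the contributions of $G'Z_1$ and $GZ_0$ by $Cm$, and (12) bounds that of $G''Z_1$.

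For the lower bounds, use the subspaces and noises in rows (a) and (c) of the table, with $p=2s+a$, $v=e_1$ and $\mathcal X_m=\operatorname{span}(e_{m+1},\dots,e_{2m})$. On these subspaces,
$$J(G)\asymp m^{p-a}\|G\|_{\rm HS}^2,\qquad\|G\|_\Sigma^2\asymp m^{-a}\|G\|_{\rm HS}^2.$$
Also $w(\mu_1)\asymp1$, and $w(\mu_j)\asymp m$ for $m<j\le2m$. After rescaling $h$ and the noise by constants, the prior lies in the unit ball and Assumption 2 holds. Steps 2 and 3 of Section C.1 then apply, with $\mathcal G'$ equal to the whole subspace. ∎
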